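# NODE-BY-NODE CONVERGENCE OF PROJECTION METHODS FOR UNBALANCED INCONSISTENT TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A least squares solution of an inconsistent transportation problem tells each source and destination what share of the imbalance it must bear. Known rates for projection methods control the total error, and need a number of iterations polynomial in the number N of nodes to control every share. We prove that logarithmic dependence on N suffices, for arbitrary admissible routes and in exact arithmetic. The last iterate of the RAS (Sinkhorn, Furness) algorithm has relative error O(1/√k) at every destination, with respect to the demand-weighted least squares solution. The constant is polylogarithmic in N and in the spreads of the supplies, demands and seed, and the bound is sharp up to a constant factor on paths. For the unweighted problem, with supplies and demands at most U and at most Δ routes per node, a diagonal weighting algorithm has error O(U√(Δ ln N/k)) at every node. An accelerated algorithm reaches error εU at every node in O(ε⁻¹ ln³(N/ε)) parallel sweeps. This is optimal among local methods up to logarithmic factors. With more sweeps it also approximates the cost of the cheapest least squares plan.*

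**Key words:** *inconsistent transportation problem, least squares solutions, RAS algorithm, diagonal weighting, maximum norm, local algorithms*

## 1. Introduction

Consider sources $S_1,\dots,S_n$ with supplies $s_i>0$, destinations $D_1,\dots,D_m$ with demands $d_j>0$, and a set $R$ of admissible routes $ij$. In the classical problem every route is admissible. We call the $N=n+m$ sources and destinations **nodes**, and suppose that each node lies on at least one and at most $\Delta$ routes. We write $h_v$ for the supply or demand of node $v$, and $U$ for an upper bound on all $h_v$.

A **plan** is a vector $x\ge0$ indexed by $R$. Its load $X_v$ is the sum of the $x_{ij}$ over the routes at $v$, and its residual is $r_v(x)=h_v-X_v$. If the problem is unbalanced, or too many routes are missing, no plan has zero residual. Two least squares models are then natural:

$$\min_{x\ge 0}\ \sum_v r_v(x)^2, \tag{1.1}$$

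$$\min_{x\ge0}\ \sum_j \frac{(X_j-d_j)^2}{d_j}\quad\text{s.t. } X_i=s_i,\ i=1,\dots,n. \tag{1.2}$$

The optimal residual $r^*$ of (1.1) is unique, and so are the optimal **fill ratios** $\rho_j^*=X^*_j/d_j$ of (1.2). The necessary and sufficient optimality conditions are, respectively,

$$r_i^*+r_j^*\le0\ \text{ for } ij\in R,\ \text{ with equality if } x^*_{ij}>0, \tag{1.3}$$

$$x^*_{ij}>0,\ il\in R\ \Longrightarrow\ \rho^*_j\le\rho^*_l. \tag{1.4}$$

Carp, Popa and Serban (2016) treat unbalanced problems by the least squares algorithm of Han (1980). They replace its pseudoinverse by sweeps of a projection method, and recommend a sparse, parallel diagonal weighting method (Popa, 2010). Their test problem has 14 nodes and a deficit of 145. The least squares plan shifts each node by $145/14$, which gives the residual norm $145/\sqrt{14}\approx38.75$ that they report. The Simplex output leaves one destination 145 units short.

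The advantage of least squares therefore lies in what happens at individual nodes. Their convergence theorem concerns a Euclidean norm and does not bound the total number of sweeps. This raises our question: *how many parallel sweeps are needed before every node is close to its least squares value?*

The most familiar projection method for transport tables is the RAS algorithm, which alternates entropic projections onto the supply and demand equations. Gietl and Reffel (2013) proved that its even and odd iterates converge on inconsistent data. Aas (2014) described the limits, whose fill ratios form the lexicographically optimal base of Fujishige (1980). Hayashi et al. (2024) identify the blocks of this base in polynomially many iterations.

Rates with only logarithmic dependence on $N$ are known for aggregate errors, such as the $\ell_1$ norm or an objective value. See Altschuler et al. (2017), Chakrabarty and Khanna (2021) and Birnbaum et al. (2011), and Jambulapati and Tian (2023) for an accelerated method. Such bounds allow a small fraction of the nodes to be badly wrong. Using them to control every node costs a power of $N$. So do the Euclidean bounds of Harb et al. (2022) and the linearly convergent methods of Cole et al. (2024) and Lu and Yang (2024).

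The closest result known to us is due to Christiansen et al. (2025), for the case of (1.2) that defines the local densities of a graph. Their distributed algorithms approximate every local density within a factor $1+\varepsilon$. They take $O(\varepsilon^{-2}\log^2N)$ rounds with unbounded messages, or $\mathrm{poly}(\varepsilon^{-1},\log N)\,2^{O(\sqrt{\log N})}$ rounds with short messages.

In the present paper we answer the question up to logarithmic factors.

- In section 2 we show that the unmodified RAS algorithm converges to $\rho^*$ at every destination at the rate $k^{-1/2}$, with a polylogarithmic constant (Theorem 1). As far as we know, this is new even for consistent problems.
- In section 3 we prove the corresponding result for (1.1) and a diagonal weighting algorithm (Theorem 2).
- In section 4 we obtain the rate $k^{-1}$, up to logarithms, and take shipping costs into account (Theorem 3).
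- In section 5 we show that the first rate is sharp on paths, and that no local method improves the last one by more than logarithmic factors (Theorems 4 and 5).

All computations are in exact real arithmetic.

## 2. The RAS algorithm in the maximum norm

The proof has two parts. First, the average of the past logarithmic fill ratios is close to $\ln\rho^*$. Second, the current value is close to this average.

The second part uses the fact that the fill ratios evolve by averaging (see Brossard and Leuridan, 2018). We combine this with the exponential weights of Davies (1987), in the discrete form used by Hebisch and Saloff-Coste (1993). Our weight is a power of the algorithm's own multiplier. The quantity being estimated is a discrete analogue of the expression $tu_t-u$ of Bénilan and Crandall (1981).

Let $w>0$ be a vector, written as a sum $w=\sum_\alpha\mu_\alpha$ of nonzero nonnegative vectors, called **blocks**. Let $|\mu_\alpha|$ be the sum of the entries of $\mu_\alpha$, and let $\mathbb E_\alpha$ be the mean with weights $\mu_\alpha/|\mu_\alpha|$. Define the stochastic matrix $P$ by

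$$(Pf)_v=\sum_\alpha\frac{\mu_\alpha(v)}{w_v}\,\mathbb E_\alpha[f]. \tag{2.1}$$

**Lemma 1** *For a vector $\omega>0$ put $\chi_\alpha=\mathbb E_\alpha[\omega]\,\mathbb E_\alpha[1/\omega]$ and $\Gamma=\max_v\sum_\alpha\mu_\alpha(v)\chi_\alpha/w_v$. Then, for every $f$,*

$$\sum_v w_v\omega_v(Pf)_v^2\le\Gamma\sum_v w_v\omega_vf_v^2 .$$

*Proof.* By Jensen's inequality the left side is at most $\sum_\alpha|\mu_\alpha|\,\mathbb E_\alpha[\omega]\,(\mathbb E_\alpha f)^2$. By Cauchy–Schwarz, $(\mathbb E_\alpha f)^2\le\mathbb E_\alpha[1/\omega]\,\mathbb E_\alpha[\omega f^2]$. This gives the bound $\sum_\alpha\chi_\alpha\sum_v\mu_\alpha(v)\omega_vf_v^2$. ∎

Fix a **seed** $K$ with $e^{-\kappa}\le K_{ij}\le1$ on $R$. The choice $K\equiv1$ has $\kappa=0$. Let $\Delta_S$ be the largest number of routes at a source, and let $|s|$, $|d|$ be the total supply and demand. Put

$$H_S=1+\kappa+\ln\Delta_S,\qquad H=1+\kappa+\ln\Delta,\qquad \Lambda=1+\ln\frac{|s|}{s_{\min}}+\ln\frac{|d|}{d_{\min}} .$$

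**Algorithm RAS** *Let $b^0=(1,\dots,1)$; for $k=0,1,\dots$ do:*

**Step 1.** *Set $a_i^k=s_i/\sum_lK_{il}b^k_l$ and $x^k_{ij}=a^k_iK_{ij}b^k_j$.*

**Step 2.** *Set $\rho_j^k=X_j^k/d_j$ and $b_j^{k+1}=b_j^k/\rho^k_j$.*

**Lemma 2** *Let $b>0$, fix a source $i$, and let $\mathbb E$ be the mean over its routes with probabilities $\nu_l$ proportional to $K_{il}b_l$.*

*(i) If $0<\lambda\le1$ and $ij\in R$, then $\mathbb E[b^{-\lambda}]\le e^{\lambda H}b_j^{-\lambda}$.*

*(ii) If $0<\lambda\le1/H_S$, then $\mathbb E[b^{\lambda}]\,\mathbb E[b^{-\lambda}]\le1+2\lambda^2H_S^2$.*

*Proof.* Put $\xi_l=\kappa+\ln K_{il}-\ln\nu_l$. Then $0\le\xi_l\le\kappa-\ln\nu_l$, and $\xi_l+\ln b_l$ does not depend on $l$. For $0<\lambda\le1$, concavity gives

$$\mathbb E[e^{\lambda\xi}]\le e^{\lambda\kappa}\sum_l\nu_l^{1-\lambda}\le e^{\lambda\kappa}\Delta_S^\lambda\le e^{\lambda H_S}. \tag{2.2}$$

Since $(b_j/b_l)^\lambda=e^{\lambda(\xi_l-\xi_j)}\le e^{\lambda\xi_l}$, this proves (i).

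The product in (ii) equals $\mathbb E\cosh\lambda(\xi-\xi')$, where $\xi'$ is an independent copy of $\xi$. As $|\xi-\xi'|\le\max(\xi,\xi')$, it is at most $1+2\,\mathbb E[\cosh\lambda\xi-1]$. By the power series,

$$\cosh\lambda\xi-1\le\lambda^2H_S^2\big(\cosh(\xi/H_S)-1\big).$$

By (2.2), $\mathbb E\cosh(\xi/H_S)\le(e+1)/2<2$, and (ii) follows. ∎

**Lemma 3** *If $k\ge\max(\Lambda,H)$, then $|\ln b^k_j+k\ln\rho_j^*|\le4\sqrt{H\Lambda k}$ for all $j$.*

*Proof.* Let $0<\lambda\le1$, and allow for the moment any $b^0>0$. Fix $j$ and put

$$B=\{l:\rho^*_l\le\rho^*_j\},\qquad Z_k=\sum_{l\in B}d_l(b_l^k)^{-\lambda}.$$

Let $I$ be the set of sources with a route into $B$. By (1.4), an optimal plan $x^*$ sends the whole supply of each $i\in I$ into $B$. Write $\mathbb E_i$ for the mean of Lemma 2 with $b=b^k$. By part (i) of that lemma,

$$\sum_{l\in B}d_l\rho^k_l(b^k_l)^{-\lambda}\le\sum_{i\in I}s_i\,\mathbb E_i[(b^k)^{-\lambda}]\le e^{\lambda H}\sum_{i\in I}\sum_{l\in B}x^*_{il}(b_l^k)^{-\lambda}\le e^{\lambda H}\rho_j^*Z_k .$$

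Now $Z_{k+1}=\sum_{l\in B}d_l(b^k_l)^{-\lambda}(\rho^k_l)^\lambda$. Concavity of $t^\lambda$ gives $Z_{k+1}\le(e^{\lambda H}\rho_j^*)^\lambda Z_k$, and hence

$$d_j(b^k_j)^{-\lambda}\le(e^{\lambda H}\rho_j^*)^{\lambda k}\sum_ld_l(b_l^0)^{-\lambda}. \tag{2.3}$$

For $b^0\equiv1$ this yields $-\ln b_j^k-k\ln\rho_j^*\le\lambda Hk+\Lambda/\lambda$.

For the opposite bound we exchange sources and destinations. Since $b^{k+1}_j=d_j/\sum_iK_{ij}a_i^k$, the vectors $a^k$ are the multipliers of **RAS** for the transposed problem, started at $a^0$. Put $\theta_i=\min_{il\in R}\rho^*_l$. The plan $x^*_{ij}/\rho_j^*$ meets all demands and has fill ratio $1/\theta_i$ at source $i$. It satisfies the transposed form of (1.4), because $x^*_{ij}>0$ and $i'j\in R$ imply $\theta_{i'}\le\rho^*_j=\theta_i$.

Thus (2.3) applies to $a^k$. As $a^0_i\ge s_{\min}/\Delta$, it gives

$$\frac1{a_i^k}\le\Big(\frac{e^{\lambda H}}{\theta_i}\Big)^k\Big(\frac{|s|}{s_{\min}}\Big)^{1/\lambda}\frac{\Delta}{s_{\min}} .$$

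Choose $i$ with $x^*_{ij}>0$, so that $\theta_i=\rho_j^*$. From $x^k_{ij}\le|s|$ we get $b^k_j\le e^\kappa|s|/a_i^k$. Therefore

$$\ln b_j^k+k\ln\rho_j^*\le\lambda Hk+2\Lambda/\lambda+H .$$

Take $\lambda=\sqrt{\Lambda/(Hk)}\le1$ and use $H\le\sqrt{H\Lambda k}$. ∎

Here and below we use

$$\rho_j^*\ge s_{\min}/|d|>0. \tag{2.4}$$

Indeed, a source with a route to $D_j$ sends its whole supply to destinations with fill ratio at most $\rho_j^*$.

**Theorem 1** *For every problem, consistent or not, and every $k\ge\max(\Lambda,H)$, the algorithm **RAS** satisfies*

$$\max_j\Big|\ln\frac{\rho_j^k}{\rho_j^*}\Big|\le4\big(H_S+\sqrt H\big)\sqrt{\frac\Lambda k}. \tag{2.5}$$

*Proof.* Take $w=d$ and one block $\mu_i(j)=x^k_{ij}/\rho_j^k$ for each source. These blocks add up to $d$, and $\mu_i(j)$ is proportional to $K_{ij}b_j^{k+1}$. Moreover, $\mathbb E_i[\rho^k]=s_i/|\mu_i|$, so $x^{k+1}_{ij}=\mu_i(j)\,\mathbb E_i[\rho^k]$. Hence

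$$\rho^{k+1}=P_k\rho^k \tag{2.6}$$

with $P_k$ of the form (2.1).

Fix $0<\lambda\le1/H_S$ and consider

$$W_k^+=\sum_jd_j(b^k_j)^{\lambda}(\rho_j^k)^{2+\lambda k},\qquad W_k^-=\sum_jd_j(b^k_j)^{-\lambda}(\rho_j^k)^{-\lambda k}.$$

Let $q=1+\lambda(k+1)/2$. The function $t^q$ is convex, so $(\rho^{k+1})^q\le P_k(\rho^k)^q$ componentwise. Apply Lemma 1 with $f=(\rho^k)^q$ and $\omega=(b^{k+1})^\lambda$. By Lemma 2(ii), $\Gamma\le e^{2\lambda^2H_S^2}$. Since $b^{k+1}\rho^k=b^k$,

$$W^+_{k+1}\le\Gamma\sum_jd_j(b_j^{k+1})^\lambda(\rho^k_j)^{2+\lambda(k+1)}=\Gamma\,W_k^+ .$$

The same argument with $q=-\lambda(k+1)/2$ and $\omega=(b^{k+1})^{-\lambda}$ gives $W^-_{k+1}\le\Gamma W_k^-$. At the start, $W_0^+\le|s|^2/d_{\min}$ and $W_0^-=|d|$.

Keep only the $j$-th term of each sum and take logarithms. With Lemma 3 and (2.4) we obtain

$$(2+\lambda k)\ln\frac{\rho_j^k}{\rho_j^*}\le4\lambda\sqrt{H\Lambda k}+2\lambda^2H_S^2k+2\Lambda,$$

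$$\lambda k\ln\frac{\rho_j^*}{\rho_j^k}\le4\lambda\sqrt{H\Lambda k}+2\lambda^2H_S^2k+\Lambda .$$

The error at $j$ is thus at most $4\sqrt{H\Lambda/k}+2\lambda H_S^2+2\Lambda/(\lambda k)$. The choice $\lambda=\sqrt{\Lambda/k}/H_S$ completes the proof. ∎

**Remark 1** *With unit supplies and demands and $K\equiv1$, we have $\Lambda=1+\ln(nm)$. Then $O(\varepsilon^{-2}\ln^3N)$ iterations give every fill ratio within a factor $1+\varepsilon$, for $0<\varepsilon\le1$.*

*If the sources are the edges of a graph and the destinations its non-isolated vertices, then $\rho^*$ is the local density and $\Delta_S=2$. In this case $O(\varepsilon^{-2}\ln\Delta\ln N)$ iterations suffice. This matches the unbounded-message bound of Christiansen et al. (2025), while each route carries only one real number in each direction per iteration.*

## 3. A diagonal weighting algorithm for the unweighted problem

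We turn to (1.1). After dividing the data by $U$, we may suppose that $U=1$.

Clearly $r^*_v\le1$. If $X_v^*>0$, then by (1.3) $r_v^*$ is minus the residual of a neighbour; otherwise $r_v^*=h_v$. Hence $\|r^*\|_\infty\le1$ and $X^*_v\le2$.

For a vector $f$ on the nodes, let $\bar f$ equal $f$ on the sources and $-f$ on the destinations. Exchanging sources and destinations preserves (1.1) and changes the sign of $\bar f$. Upper bounds on $\bar r-\bar r^*$ will therefore give lower bounds by symmetry.

The next lemma expresses, with exponential weights, the principle that an almost locally optimal plan is almost optimal at every node (compare Christiansen et al., 2025).

**Lemma 4** *Let $x^*$ solve (1.1), let $x$ be a plan, and let $p\in\mathbb R^N$. Put $t_{ij}=p_i+p_j$, and suppose that at every node $v$*

$$\sum_{ij\text{ at }v}\big(x^*_{ij}(t_{ij})_++x_{ij}(-t_{ij})_+\big)\le G .$$

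*Then, for $\lambda>0$, $\theta\in\mathbb R$ and $B=\{v:\bar r_v^*\le\theta\}$,*

$$\sum_{v\in B}e^{\lambda\bar p_v}\big(\bar r_v(x)-\theta\big)\le\lambda G\sum_{v\in B}e^{\lambda\bar p_v}.$$

*Proof.* Let $\varphi_v=e^{\lambda\bar p_v}$ on $B$ and $\varphi_v=0$ elsewhere. The left side is at most

$$\sum_v\varphi_v(\bar r_v(x)-\bar r_v^*)=\sum_{ij\in R}(x^*_{ij}-x_{ij})(\varphi_i-\varphi_j).$$

By (1.3), $\bar r_i^*\le\bar r_j^*$ on every route, with equality if $x^*_{ij}>0$. So a route with exactly one end in $B$ has $i\in B$ and $x^*_{ij}=0$, and its term is nonpositive.

On a route inside $B$ we have $\bar p_i-\bar p_j=t_{ij}$. Since $e^a-e^b\le e^a(a-b)$, its term is at most

$$\lambda\varphi_i\,x^*_{ij}(t_{ij})_++\lambda\varphi_j\,x_{ij}(-t_{ij})_+ .$$

Summing over the routes gives the claim. ∎

Choose route weights $g_{ij}\ge1/(2\Delta)$ whose sum at each node is at most $1/2$. One choice is $g_{ij}=1/(2\max(\deg i,\deg j))$.

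**Algorithm DW** *Let $p^0=0$; for $k=0,1,\dots$ do:*

**Step 1.** *Set $x^k_{ij}=g_{ij}(p_i^k+p_j^k)_+$.*

**Step 2.** *Set $r^k=r(x^k)$ and $p^{k+1}=p^k+r^k$.*

Let $A$ be the node–route incidence matrix. In the variable $z=\mathrm{diag}(g)A^Tp$ the iteration reads $z\leftarrow z+\mathrm{diag}(g)A^T(h-Az_+)$. It is a simultaneous projection step with sparsity weights, in the spirit of Censor et al. (2001), with the residual evaluated at the positive part. It needs no outer iteration and no line search.

**Theorem 2** *For every problem and every $k\ge1$, the algorithm **DW** satisfies*

$$\|r^k-r^*\|_\infty\le14\,U\sqrt{\frac{\Delta\ln N}{k}} .$$

*Proof.* The algorithm is homogeneous in the data, so let $U=1$. Put $t^k_{ij}=p_i^k+p_j^k$. Then $t_{ij}^{k+1}-t^k_{ij}=\bar r^k_i-\bar r^k_j$, so

$$x_{ij}^{k+1}-x_{ij}^k=\gamma_{ij}(\bar r_i^k-\bar r_j^k),\qquad0\le\gamma_{ij}\le g_{ij}.$$

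We take $\gamma_{ij}=0$ when both $t_{ij}^k$ and $t_{ij}^{k+1}$ are nonpositive.

It follows that $\bar r^{k+1}=P_k\bar r^k$, with $P_k$ of the form (2.1) and $w\equiv1$. Each route with $\gamma_{ij}>0$ gives a block with mass $2\gamma_{ij}$ at both ends, and the remaining mass forms one-point blocks. Consequently

$$\|r^k\|_\infty\le1,\qquad X_v^k\le2,\qquad t^k_{ij}\le4\Delta .$$

Fix $0<\lambda\le1/(2\Delta)$.

We first bound $\bar p^k$. Fix a node $u$, and put $\theta=\bar r_u^*$ and $Z_k=\sum_{v\in B}e^{\lambda(\bar p_v^k-k\theta)}$. Lemma 4 applies to $x^k,p^k$ with $G=8\Delta$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$Z_{k+1}\le\big(1+\lambda^2(8\Delta+4)\big)Z_k .$$

Hence

$$\bar p_u^k\le k\,\bar r_u^*+\frac{\ln N}\lambda+12\Delta\lambda k. \tag{3.1}$$

Next put $W_k=\sum_v\exp\big(\lambda(k\bar r_v^k-\bar p_v^k)\big)$. Apply Lemma 1 with $\omega=e^{-\lambda\bar p^{k+1}}$ and $f=e^{\lambda(k+1)\bar r^k/2}$. By convexity $e^{\lambda(k+1)\bar r^{k+1}/2}\le P_kf$. Also $(k+1)\bar r^k-\bar p^{k+1}=k\bar r^k-\bar p^k$. Thus $W_{k+1}\le\Gamma W_k$.

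To estimate $\Gamma$, consider the block of a route and write $t=t_{ij}^{k+1}$. It has $\chi=1+\sinh^2(\lambda t/2)$. Since $\gamma_{ij}>0$, we have $t>-2$, and so

$$|t|\le\max(2,\,x_{ij}^{k+1}/g_{ij})\le4\Delta .$$

Therefore $\chi\le1+\lambda^2t^2/2$, and

$$\Gamma\le1+\lambda^2\max_v\sum_{ij\text{ at }v}\Big(4g_{ij}+\frac{(x_{ij}^{k+1})^2}{g_{ij}}\Big)\le1+\lambda^2(2+8\Delta).$$

As $W_0=N$, we obtain

$$k\,\bar r_u^k\le\bar p_u^k+\frac{\ln N}\lambda+10\Delta\lambda k. \tag{3.2}$$

From (3.1), (3.2) and symmetry,

$$\|r^k-r^*\|_\infty\le\frac{2\ln N}{\lambda k}+22\Delta\lambda .$$

If $\Delta\ln N\le k$, take $\lambda=\sqrt{\ln N/(11\Delta k)}$. Otherwise the claimed bound exceeds the trivial bound $2$. ∎

**Remark 2** *Carp et al. (2016) write the demands as inequalities, so that only shortages are penalized at destinations. With $x\ge0$ kept as a constraint, this version is also covered.*

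*For (1.1), let each source with $r^*_i>0$ ship its leftover along any route. By (1.3) the resulting plan satisfies the optimality conditions of the one-sided problem. Its violations are $\min(r_i^*,0)$ and $\max(r_j^*,0)$, which are 1-Lipschitz functions of $r^*$. For (1.2), condition (1.4) shows that the same plan $x^*$ remains optimal.*

## 4. An accelerated algorithm with shipping costs

Again let $U=1$, and fix a seed $K$ as in section 2. Put

$$x_{ij}(p)=\frac{K_{ij}}\Delta\,e^{p_i+p_j},$$

and write $X(p)$, $r(p)$ for the loads and the residual of this plan. For $T\ge1$ define

$$F(p)=\sum_{ij\in R}x_{ij}(p)-h\cdot p+\frac{\|p\|_2^2}{2T},\qquad\nabla F(p)=\frac pT-r(p). \tag{4.1}$$

This is the dual of an entropically regularized unbalanced transport problem (compare Chizat et al., 2018). It is $1/T$-strongly convex, and we denote its minimizer by $\hat p$.

**Lemma 5** *We have $\|\hat p\|_\infty\le T$, $X(\hat p)\le2$, and $\|r(\hat p)-r^*\|_\infty\le3\sqrt{H\ln N/T}$.*

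*Proof.* At the minimizer, $\hat p/T=r(\hat p)\le1$. If $\hat p_v<-T$, then $t_{ij}=\hat p_i+\hat p_j<0$ on all routes at $v$. This gives $X_v<1$ and $r_v>-1$, a contradiction. The first two claims follow.

Now $t_{ij}\le\kappa+\ln(2\Delta)$ and $x_{ij}(\hat p)(-t_{ij})_+\le1/(e\Delta)$. So Lemma 4 applies with $G=2H$. Fix a node $u$, take $\theta=\bar r_u^*$, and write $q=\bar{\hat p}$.

The mean of $q$ on $B$, with weights proportional to $e^{\lambda q_v}$, is at least $\max_Bq-\lambda^{-1}\ln N$, because these weights have entropy at most $\ln N$. Hence

$$\bar r_u(\hat p)-\bar r^*_u\le2\lambda H+\frac{\ln N}{\lambda T}.$$

Minimize over $\lambda>0$ and use symmetry. ∎

We minimize $F$ by the method of Nesterov (2004). One of its sequences is confined to a box, an idea used for matrix scaling by Allen-Zhu et al. (2017). The function $F$ is smooth only where the loads are bounded. The estimate from the previous stage makes the box small enough to keep them bounded.

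**Algorithm AS** *Let $r^{\rm old}=0$; for $\eta=1,\frac12,\frac14,\dots$, up to and including the first $\eta\le\varepsilon/2$, do:*

**Step 1.** *Set $T=9H\eta^{-2}\ln N$, $\tau=1/(320\eta T)$ and*

$$Q=\{z:\|z\|_\infty\le T,\ \|z-Tr^{\rm old}\|_\infty\le5\eta T\}.$$

*Let $p$ and $z$ both be the lowest corner of $Q$.*

**Step 2.** *Perform $\lceil\tau^{-1}\ln(3\cdot10^5NT^3/\eta^2)\rceil$ sweeps*

$$y=\frac{p+\tau z}{1+\tau},\qquad p^+=y-\frac{\nabla F(y)}{64},\qquad z^+=\Pi_Q\big((1-\tau)z+\tau y-\tau T\,\nabla F(y)\big),$$

*where $\Pi_Q$ is componentwise clipping to $Q$.*

**Step 3.** *Set $r^{\rm old}=r(p)$.*

*The output is the last plan $x(p)$.*

In each sweep a node exchanges one number with each of its neighbours.

**Lemma 6** *If a stage starts with $\|r^{\rm old}-r^*\|_\infty\le4\eta$, then it ends with*

$$\sum_{ij\text{ at }v}|x_{ij}(p)-x_{ij}(\hat p)|\le\eta\quad\text{for all }v,\qquad\|r(p)-r^*\|_\infty\le2\eta .$$

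*Proof.* By Lemma 5, $\|\hat p/T-r^*\|_\infty\le\eta$ and $\hat p\in Q$. The diameter $\delta$ of $Q$ in the maximum norm is at most $\min(2T,10\eta T)$. We claim that throughout the stage

$$\|p-\hat p\|_\infty\le\delta,\qquad X(p)\le16. \tag{4.2}$$

This holds initially, since then $p\in Q$ and $p\le\hat p$.

Assume (4.2). Then $\|y-\hat p\|_\infty\le\delta$ and $\|y\|_\infty\le3T$. Also $\|y-p\|_\infty\le2\tau\delta\le1/16$, so $X(y)\le16e^{1/8}<19$. From $\nabla F(y)_v\ge X_v(y)-4$ at all nodes we get

$$X_v(p^+)\le X_v(y)\exp\frac{8-X_v(y)}{64}\le16 .$$

For the last step, the middle expression increases with $X_v(y)$ on $[0,64]$, and is at most $16$ at $16e^{1/8}$.

The loads are convex functions of $p$, so $\{X\le19\}$ is convex. On this set the Hessian of $F$ has diagonal entries $X_v+1/T\le20$. Its off-diagonal entries are nonnegative and add up to $X_v$ in row $v$. In particular its norm is below $64$.

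Let $M$ be the mean Hessian on the segment $[\hat p,y]$. Then $p^+-\hat p=(I-M/64)(y-\hat p)$, and the absolute row sums of $I-M/64$ are at most $1$. This proves (4.2) for $p^+$.

Put $\Phi=F(p)-F(\hat p)+\|z-\hat p\|_2^2/(2T)$, $\zeta=\nabla F(y)$ and $w=(1-\tau)z+\tau y$. We have

$$\tau(w-\hat p)=(1-\tau)(y-p)+\tau(y-\hat p).$$

Strong convexity therefore gives

$$-\tau\,\zeta\cdot(w-\hat p)\le(1-\tau)F(p)+\tau F(\hat p)-F(y)-\frac{\tau}{2T}\|y-\hat p\|_2^2 .$$

Since $\Pi_Q$ is nonexpansive and fixes $\hat p$,

$$\frac{\|z^+-\hat p\|_2^2}{2T}\le\frac{(1-\tau)\|z-\hat p\|_2^2+\tau\|y-\hat p\|_2^2}{2T}-\tau\,\zeta\cdot(w-\hat p)+\frac{\tau^2T}2\|\zeta\|_2^2 .$$

The Hessian bound gives $F(p^+)\le F(y)-\|\zeta\|_2^2/128$, and $\tau^2T\le1/64$. Adding these inequalities yields $\Phi^+\le(1-\tau)\Phi$.

Initially $\Phi\le32.5\,N\delta^2\le130NT^2$. At all times $\|p-\hat p\|_2^2\le2T\Phi$. So the stage ends with $\|p-\hat p\|_\infty\le\eta/32$. The loads are at most $16$ on the segment $[\hat p,p]$, and integration along it proves the first claim. The second follows from Lemma 5. ∎

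**Theorem 3** *Let $0<\varepsilon\le1$. The algorithm **AS** performs*

$$O\Big(\frac{H\ln N}{\varepsilon}\,\ln\frac{NH}\varepsilon\Big)$$

*sweeps, and its output $x$ satisfies $\|r(x)-r^*\|_\infty\le\varepsilon U$. For $K\equiv1$ this is $O(\varepsilon^{-1}\ln^3(N/\varepsilon))$ sweeps.*

*If the shipping costs satisfy $0\le c_{ij}\le C$ and $K_{ij}=e^{-\kappa c_{ij}/C}$ with $\kappa>0$, then also*

$$c\cdot x\le\min\{c\cdot x^*:x^*\text{ solves }(1.1)\}+\Big(\varepsilon+\frac{1+\ln\Delta}\kappa\Big)NUC. \tag{4.3}$$

*Proof.* Let $U=1$. The hypothesis of Lemma 6 holds in the first stage, and its conclusion is the hypothesis for the next stage. This proves the error bound. Since $1/\tau=2880H\ln N/\eta$, the stage lengths are bounded by a geometric series with the stated sum.

In the last stage, $\hat x=x(\hat p)$ is a stationary point, hence a minimizer, of the convex function

$$\frac\kappa C\,c\cdot x+J(x)+\frac T2\|r(x)\|_2^2,\qquad J(x)=\sum_{ij\in R}x_{ij}\big(\ln(\Delta x_{ij})-1\big).$$

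For any solution $x^*$ of (1.1) we have $\|r(\hat x)\|_2\ge\|r^*\|_2$. Therefore

$$\frac\kappa C\,c\cdot(\hat x-x^*)\le J(x^*)-J(\hat x).$$

Each term of $J$ is at least $-1/\Delta$, so $J(\hat x)\ge-N/2$. From $x^*_{ij}\le2$ and $\sum x^*_{ij}\le N$ we get $J(x^*)\le N\ln\Delta$. Finally $\|x-\hat x\|_1\le N\eta/2$ by Lemma 6, and (4.3) follows. ∎

## 5. Examples on which the rates are attained

The first example shows that (2.5) has the right order in both $k$ and $\Lambda$ when $H$ is bounded.

**Theorem 4** *Let $k,L$ be positive integers with $2k\ln(800k)\le L^2\le4k^2$, and put $\ell=L^2/(2k)$. There is an unbalanced problem on a path, with $\ell\le\Lambda\le4\ell$, on which **RAS** with $K\equiv1$ satisfies*

$$\max_j\Big|\ln\frac{\rho_j^k}{\rho_j^*}\Big|\ge\frac1{30}\sqrt{\frac\Lambda k}.$$

*Proof.* Put $\beta=L/(2k)\le1$, so that $\beta L=\ell$. Take destinations $0,\dots,L$ and sources $1,\dots,L$. Source $i$ has supply $s_i=e^{\beta i}$ and routes to $i-1$ and $i$. Set

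$$d_0=s_1/2,\qquad d_j=(s_j+s_{j+1})/2\quad(0<j<L),\qquad d_L=s_L .$$

Then $|d|=|s|+s_L/2$, and

$$\ell\le\Lambda\le1+\ln(4L^2)+2\ell\le4\ell .$$

We claim that all optimal fill ratios equal $\rho=|s|/|d|$. Let $\sigma_j=\sum_{i\le j}s_i$. To obtain these ratios, source $j+1$ must send $\rho(\sigma_j+s_{j+1}/2)-\sigma_j$ to destination $j$. This amount is at most $s_{j+1}$, and it is nonnegative because $\sigma_j/s_{j+1}\le|s|/s_L$. So the plan exists and satisfies (1.4). As $s_L/|s|\ge1-e^{-\beta}\ge\beta/2$,

$$\ln(1/\rho)\ge\ln(1+\beta/4)\ge\beta/5 .$$

The vector $f^k=1-\rho^k$ also evolves by (2.6). Initially it equals $1/2$ at destination $L$ and $0$ elsewhere. Use Lemma 1 with $\omega_j=e^{-2Lj/k}$. Each block has $\chi\le\cosh^2(L/k)\le e^{L^2/k^2}$. After $k$ steps,

$$(f_0^k)^2\le\frac{d_L}{4d_0}\,e^{-L^2/k}\le e^{-\ell}\le\frac1{800k}\le\frac{\beta^2}{400}.$$

Thus $\ln(1/\rho_0^k)\le\beta/10$, and the error at destination $0$ is at least $\beta/10$. Since $\beta=\sqrt{\ell/(2k)}\ge\sqrt{\Lambda/(8k)}$, the proof is complete. ∎

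Call a method **$k$-local** if the residual it reports at a node depends only on the network, on $U$, and on the supplies and demands within $k$ routes of that node. The algorithms **DW** and **AS** are $O(k)$-local when they run for $k$ sweeps.

**Theorem 5** *Let $L=k+1$ and $(1+\ln L)/L\le\beta\le1$. There is a network with $N\ge e^{\beta L}$ nodes on which every deterministic $k$-local method for (1.1) has, for some data bounded by $U$, an error of at least*

$$\frac{U\ln N}{160(k+1)}$$

*at some node.*

*Proof.* Take layers $l=0,\dots,L$ with $n_l=\lceil e^{\beta l}\rceil$ nodes, alternately sources and destinations. Admit all routes between consecutive layers. Put $N_l=n_0+\dots+n_l$; then $N_l\le4n_l/\beta$.

Spread the amount $Y_l=n_lU/4$ evenly over the routes between layers $l$ and $l+1$. In the first instance, let $h$ be the loads of this plan. Then $h\le U/2$ and $r^*=0$.

In the second instance, put $\delta=\beta U/16$ and increase $h_v$ by $\delta N/n_L\le U/4$ on the last layer. The amounts $Y_l+(-1)^{L-l-1}\delta N_l$ are nonnegative. Spread evenly, they give the residual $(-1)^{L-l}\delta$ on layer $l$. By (1.3) this residual is optimal.

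A $k$-local method reports the same value at layer $0$ in both instances. In one of them it therefore errs by at least $\delta/2=\beta U/32$. Finally $N\le8e^{\beta L}/\beta$ gives $\ln N\le5\beta L$. ∎

## 6. Conclusions

We asked how many parallel sweeps are needed to bring every node of an inconsistent transportation problem close to its least squares value. For the unweighted model and accuracy $\varepsilon U$, the worst-case answer among local methods is $1/\varepsilon$ up to logarithmic factors, however large the network. The ordinary RAS algorithm has a guarantee of the same kind for the demand-weighted model, with $1/\varepsilon^2$ in place of $1/\varepsilon$, and this exponent cannot be improved.

These results concern the loads at the nodes and the total cost. They do not bound the error on individual routes, and they do not cover the Han-type iterations of Carp et al. (2016). We do not know whether $H_S$ in (2.5) can be replaced by $\sqrt{H_S}$, or whether the logarithmic gap between Theorems 3 and 5 can be closed.
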